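\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Es}{\mathcal{E}^{\star}}
\newcommand{\pc}{p_t^{\mathrm{cen}}}

\title{A Sharp Factor of Two for the Worst-Case Learning Delay in Rate-Limited Decentralized Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that classify streaming data over a graph lag behind a centralized classifier. The smallest possible lag, or learning delay, was recently found to be a weighted average of graph distances. The known way to reach it relays the likelihoods of all $K$ agents, and the cost of using less bandwidth was left open. We determine the worst-case cost for the network-averaged delay: it is a factor of two. For every strongly connected network and every regular decision problem with independent observations, two bits per agent per round achieve twice the optimal delay, up to an additive logarithmic term. Conversely, for every $\delta>0$, we construct networks on which no strategy improves on the factor two, even with $K^{3/4-\delta}$ bits per link per round ($K^{2/3-\delta}$ if the network must be undirected). The converse is proved for Gaussian observations that are individually weak, so that the error exponent of the whole network stays bounded. For linear strategies, which include traditional social learning, it holds at every signal strength. Over this entire range of rates, the worst-case rate/distortion curve is therefore asymptotically flat, and the loss in error probability caused by decentralization is squared.
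\end{abstract}

\begin{IEEEkeywords}
Social learning, error probability, learning delay, rate/distortion tradeoff, polynomial method.
\end{IEEEkeywords}

\section{Introduction and Related Work}
In decentralized decision-making, or social learning, each of $K$ agents observes a private data stream, talks to its neighbors, and forms its own decision about an unknown hypothesis~\cite{book,Lalitha}. With suitable weights, the classical belief-averaging rules have the same error exponent as a centralized classifier. Their error probability is nevertheless larger by a factor that does not fade with time~\cite{HuangWang,Scala}.

Carpentiero, Scala, Matta, and Sayed~\cite{source} proved that part of this factor is unavoidable. Data need time to travel, so the learning curve of agent $k$ trails the centralized one by at least a \emph{learning delay} $T_k$, which they computed from the graph distances. They attain $T_k$ by relaying the likelihoods of every agent, which can put order $K$ numbers on a link in each round. Traditional social learning sends one belief vector and misses the limit, because it cannot undo the double counting of data that arrive along several paths. The main question left open in~\cite{source} is the optimal \emph{rate/distortion} tradeoff between these extremes.

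We answer this question in the worst case over networks, with the exact constant, for all rates from two bits up to nearly $K^{3/4}$ bits. Let $T$ be the optimal delay and $\widehat T$ the delay of a strategy that uses $R$ bits per link per round. Both are averaged over the agents in proportion to their informativeness.

\begin{itemize}
\item \emph{A second fundamental limit} (Theorem~\ref{th:conv}). There are networks of equally informed Gaussian agents on which every strategy with $R\le K^{3/4-\delta}$ has $\widehat T\ge(2-\epsilon)T$. The strategy may be nonlinear, interactive, and randomized, and it may use unlimited memory and full knowledge of the network. For $R\le K^{2/3-\delta}$ the network can be undirected.
\item \emph{Two bits reach this limit} (Theorem~\ref{th:ach}). For every network and decision problem covered by~\cite{source}, a strategy with $R=2$ has $\widehat T\le 2T+\tau$. For a given number of hypotheses, the overhead $\tau$ is logarithmic in $K$ and in two parameters of the problem.
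\end{itemize}

The factor two is the cost of the simplest remedy for double counting, which is to add all log likelihood ratios at one agent and send the total back. On the worst networks, no coding scheme does better, even with polynomially more bandwidth. Since the delay is proportional to the logarithm of the loss in error probability, doubling the delay squares the loss.

The converse concerns specially constructed networks. It also assumes that the individual signals are weak, so that the exponent of the whole network does not grow with $K$. This is the regime in which many agents are needed to reach a reliable decision in a moderate time. For linear strategies the assumption is unnecessary (Theorem~\ref{th:lin}).

\emph{Earlier work.} Quantized social learning was simulated in~\cite{Lalitha,HuangWang} and analyzed in~\cite{Mitra,Toghani}. In particular, one bit per hypothesis suffices for exponential convergence of the beliefs~\cite{Mitra}. These guarantees do not control the constant factor in the error probability. Cut-set bounds on the time needed to compute a function over a network appear in~\cite{XuRaginsky}. The gather-then-broadcast method is compared with cut-set bounds in~\cite{ZhouSun}, where the criterion is throughput. A cut-set bound on the desired sum does not capture our obstruction, since that sum is a single number and any one agent can be served along shortest paths. The difficulty lies in serving all agents at once.

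Our achievability scheme combines known devices: a shortest-path tree rooted at a median~\cite{Wong}, pipelined addition starting from the least significant bit (see, e.g.,~\cite[Sec.~5]{GGR}), and quantization with error feedback. The main novelty is the converse. It exploits a gap between covering a matrix with rectangles and computing it linearly, a theme familiar from circuit complexity~\cite{JuknaSergeev}. We turn a polynomial inequality into a spectral bound, following the method of~\cite{Razborov,Sherstov}. Dense graphs defined by agreement between words were used for other purposes in~\cite{AMS}. Our polynomial inequality is related to the forbidden regions of~\cite{ShiffmanZelditch}, and our bound for short messages is in the spirit of~\cite{BarnesHanOzgur}.

Sec.~\ref{sec:model} presents the model and Sec.~\ref{sec:perf} the two bounds. Sec.~\ref{sec:lin} treats linear strategies, and Sec.~\ref{sec:ex} gives examples. The tools for the converse are proved in the appendices.

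\section{Basic Quantities and Notation}
\label{sec:model}

\subsection{Inference Problem}
The hypothesis belongs to a finite set $\Theta$ and has a positive prior $\pi$. At round $t$, agent $k$ observes $\bm{x}_{k,t}$, whose density under hypothesis $\theta$ is $\ell_k(\cdot|\theta)$. Random quantities are in bold. Given the hypothesis, the observations are independent over agents and rounds. For $\theta\ne\theta_0$, let
\begin{equation}
\bm{\lambda}_{k,t}=\ln\frac{\ell_k(\bm{x}_{k,t}|\theta_0)}{\ell_k(\bm{x}_{k,t}|\theta)},\qquad
\bm{S}_k(t)=\sum_{i=1}^{t}\bm{\lambda}_{k,i},\qquad
\Lambda_k(s)=\ln\E_{\theta_0}e^{s\bm{\lambda}_{k,t}},
\end{equation}
with $\bm{S}_k(t)=0$ for $t\le0$. We display the pair $(\theta_0,\theta)$ only when needed. The following conditions are those of~\cite{source}.

\begin{assumption}[\textbf{Regular decision problem}]
\label{as:reg}
The likelihoods of each agent have a common support. For each pair of hypotheses, $\bm{\lambda}_{k,t}$ is either zero almost surely, or it has a density, a characteristic function that decays at least like a negative power, and $\Lambda_k(s)<\infty$ for all real $s$. The second case holds for at least one agent.\hfill$\square$
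\end{assumption}

Let $s(\theta_0,\theta)\in(-1,0)$ be the minimizer of $\sum_k\Lambda_k$, and set
\begin{equation}
\mathcal{E}_k(\theta_0,\theta)=-\Lambda_k\big(s(\theta_0,\theta)\big)\ge0,\qquad
\mathcal{E}(\theta_0,\theta)=\sum_k\mathcal{E}_k(\theta_0,\theta),\qquad
\Es=\min_{\theta\ne\theta_0}\mathcal{E}(\theta_0,\theta).
\end{equation}
These exponents are symmetric in the two hypotheses, and $|s(\theta_0,\theta)|+|s(\theta,\theta_0)|=1$.

By the \emph{Gaussian problem} we mean the running example of~\cite{source}, after centering. There are two equally likely hypotheses, under which every observation is $\mathcal{N}(\pm\alpha,1)$. The Kullback--Leibler divergence per observation is $\Delta=2\alpha^2$, and $\Es=K\alpha^2/2=K\Delta/4$.

\subsection{Network Model and Rate Constraint}
The agents are the vertices of a strongly connected directed graph. The graph is \emph{undirected} if every link is present in both directions. Let $h_{jk}$ be the number of hops from $j$ to $k$. As in~\cite{source}, the distance is $d_{jk}=\max(h_{jk}-1,0)$.

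\begin{definition}[\textbf{Rate-$R$ strategy}]
\label{def:rate}
In each round, every agent takes its observation, sends $R$ bits on each outgoing link, receives the messages of that round, and makes a decision. Messages and decisions are arbitrary measurable functions of what the agent has seen so far and of a shared random seed. They may depend on the round, the link, the graph, and all the likelihoods.\hfill$\square$
\end{definition}

Whatever the rate, the decision of agent $k$ at round $t$ can depend on $\bm{x}_{j,i}$ only if $i\le t-d_{jk}$.

\section{Rate-Limited Performance}
\label{sec:perf}

\subsection{Definition of some useful quantities}

\noindent\emph{Centralized benchmark.}
Let $\pc$ be the error probability of the centralized maximum a posteriori classifier, and let $\pc(\theta_0,\theta)$ be its pairwise error probability. We use two results from~\cite{source}, both valid under Assumption~\ref{as:reg}. By~\cite[Thm.~3]{source}, the quantity $\sqrt t\,e^{t\mathcal{E}}\pc(\theta_0,\theta)$ has a positive finite limit and, for fixed integers $d_j\ge0$ and fixed real $\gamma$,
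\begin{equation}
\lim_{t\to\infty}
\frac{\PP_{\theta_0}\big[\ln\frac{\pi(\theta_0)}{\pi(\theta)}+\sum_j\bm{S}_j(t-d_j)+\gamma\le0\big]}{\pc(\theta_0,\theta)}
=\exp\Big(\sum_jd_j\mathcal{E}_j-|s|\gamma\Big).
\label{eq:exact}
\end{equation}
By~\cite[Thm.~2]{source}, the ratio $\pi(\theta_0)\pc(\theta_0,\theta)/\pc$ converges to a weight $\omega(\theta_0,\theta)$. The weights add up to one, and they vanish unless $\mathcal{E}(\theta_0,\theta)=\Es$.

\vspace{5pt}\noindent\emph{Optimal delay.}
With unlimited rate, the smallest asymptotic ratio between the error probability of agent $k$ and $\pc$, and the corresponding delay, are~\cite[Cors.~1 and~2]{source}
\begin{equation}
\mathscr{L}_k=\sum_{(\theta_0,\theta)}\omega(\theta_0,\theta)\exp\Big(\sum_jd_{jk}\,\mathcal{E}_j(\theta_0,\theta)\Big),\qquad
T_k=\frac{\ln\mathscr{L}_k}{\Es}.
\end{equation}

\noindent\emph{Delay of a strategy.}
If a strategy has error probabilities $\widehat p_{k,t}$, its delay at agent $k$ is
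\begin{equation}
\widehat T_k=\frac1{\Es}\limsup_{t\to\infty}\ln\frac{\widehat p_{k,t}}{\pc}.
\end{equation}

\noindent\emph{Network averages.}
The relative informativeness of agent $j$ is $q_j=\sum_{(\theta_0,\theta)}\omega(\theta_0,\theta)\mathcal{E}_j(\theta_0,\theta)/\Es$. These numbers add up to one, and Jensen's inequality gives
\begin{equation}
T_k\ge\sum_jq_jd_{jk}.
\label{eq:jensen}
\end{equation}
We set $T=\sum_kq_kT_k$ and $\widehat T=\sum_kq_k\widehat T_k$. When all agents have the same likelihoods, $q_j=1/K$ and $T=K^{-2}\sum_{j,k}d_{jk}$ is the mean distance of the graph.

\subsection{Main result}

\begin{theorem}[\textbf{Fundamental limit under a rate constraint}]
\label{th:conv}
Fix $\epsilon,\delta\in(0,1/2)$ and $L>0$. For all sufficiently large $K$ and every even integer $D$ with $10/\epsilon\le D\le\ln^3K$, there is a strongly connected network of $K$ agents with the following property. For the Gaussian problem with $\Es=L/D$, the optimal delay satisfies $|T-D|\le\epsilon D$, whereas every strategy of rate $R\le K^{3/4-\delta}$ has
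\begin{equation}
\widehat T\ge(2-\epsilon)D.
\end{equation}
The same holds with an undirected network for $R\le K^{2/3-\delta}$.
\end{theorem}

In these networks, almost every two agents are joined by a route of length about $D$. All such routes pass through a small number of shared connectors, and every other route has length at least $2D$. We show that, for most agents, almost all data from the last $2D-1$ rounds are nearly useless.

\begin{IEEEproof}
\emph{Step 1: Parameters.}
In the directed case, choose $\kappa\in(1,4)$ and $\beta\in(0,1)$ with $\beta(1-1/\kappa)>3/4-\delta$. In the undirected case, choose them so that
\begin{equation}
\beta(1-1/\kappa)>2/3-\delta,\qquad \beta\big(1+1/(2\kappa)\big)<1,
\end{equation}
which is possible with $\kappa$ close to $4$ and $\beta$ close to $8/9$. Let $g=\lceil10/\epsilon\rceil$. Choose $0<\eta\le\epsilon/20$ so small that $a=(9L\eta)^{1/4}$ is less than one and
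\begin{equation}
2a+|\ln(1-a)|/L\le\epsilon/2.
\label{eq:achoice}
\end{equation}
Set $n=g\lfloor K^\beta/g\rfloor$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $D$, $t$, and the strategy.

Theorem~\ref{th:cover} in Appendix~\ref{app:cover} provides a constant $C=C(\kappa,\eta)$ and $m\le Cn^{1/\kappa}$ nonempty subsets of $\{1,\dots,n\}$, with each element in at most $Cn^{1/(2\kappa)}$ of them. Call a pair $(j,k)$ \emph{covered} if some subset contains both $j$ and $k$. At most $\eta n^2$ pairs are uncovered, and there is an $n\times n$ matrix $V$ with
\begin{equation}
\|V\|\le C\sqrt n,\qquad \sum_{(j,k)\text{ covered}}(1-V_{jk})^2\le\eta n^2,
\label{eq:V}
\end{equation}
where $\|\cdot\|$ is the spectral norm.

\emph{Step 2: The network.}
Take $n$ agents, called \emph{terminals}, and split them into $g$ color classes of equal size. For each subset, add a \emph{connector} made of new agents.
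\begin{itemize}
\item In the directed case, the connector is a directed path with $D$ links. Each terminal of the subset has a link to the first vertex of the path and a link from the last. The first link of the path is called \emph{critical}.
\item In the undirected case, the connector has a center adjacent to $g$ ports, one per color. Each terminal of the subset is joined to the port of its color by a private path with $D/2$ links. The links from the center to the ports are called critical.
\end{itemize}
Add one more connector for the set of all terminals, with $2D$ in place of $D$. The connectors contain $O(n^{1/\kappa}D)$ agents in the directed case and $O(n^{1+1/(2\kappa)}D)$ in the undirected case. In both cases this is $o(K)$.

Next attach the same number of leaves to every terminal by two-way links, using as many as the total $K$ allows. A terminal and its leaves form a \emph{group}, whose size we call $G$. Fewer than $n$ agents remain. Attach them to terminal $1$ by two-way links, and do not count them in any group. Then $nG=(1-o(1))K$.

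The network is strongly connected, and all distances are at most $6D+4\le7D$. Consider two agents in distinct groups $j$ and $k$. Their distance lies in $[D-1,D+3]$ if $(j,k)$ is covered, and it is at least $2D-1$ otherwise. Hence
\[
(1-o(1))(D-1)\le T\le D+3+7D(\eta+o(1)),
\]
which gives $|T-D|\le\epsilon D$.

\emph{Step 3: What a decision depends on.}
Fix $t\ge2D$ and a color. Call the last $W=2D-1$ rounds the \emph{window}. Let $\bm{Z}$ be the vector of observations taken during the window by the groups of the other colors. Its dimension is $N_Z=WGn(1-1/g)$. Let $\bm{Y}$ contain all remaining observations up to round $t$, together with the seed. Let $\bm{M}=M(\bm{Y},\bm{Z})$ list the messages sent on critical links during the window. By Step~1, its length in bits is
\begin{equation}
B\le g(m+1)WR=o(n).
\label{eq:B}
\end{equation}
Consider an agent in a group $k$ of the fixed color. Everything it knows at round $t$ has two properties.
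\begin{enumerate}
\item[(a)] It is a function of $(\bm{Y},\bm{M})$. Indeed, all messages sent before the window are functions of $\bm{Y}$, and every path from a group of another color contains a critical link.
\item[(b)] It does not depend on the coordinates of $\bm{Z}$ that belong to groups $j$ with $(j,k)$ uncovered. Indeed, those groups are at distance at least $W$.
\end{enumerate}

Define $u_k,v_k\in\mathbb{R}^{N_Z}$ as follows. On each coordinate of group $j$, the vector $v_k$ equals $\alpha V_{jk}$. On the same coordinates, $u_k$ equals $\alpha(1-V_{jk})$ if $(j,k)$ is covered, and zero otherwise. Thus $u_k+v_k$ agrees with $\alpha\mathbf{1}$ on all coordinates of covered groups. We have $\alpha^2WGn\le4\Es D$, so \eqref{eq:V} gives
\begin{equation}
\big\|[v_k]_k\big\|^2\le4C^2\Es D,\qquad \frac1n\sum_{k=1}^n\|u_k\|^2\le4\eta\,\Es D.
\label{eq:uv}
\end{equation}
The first bound concerns the matrix whose columns are the $v_k$ of one color, and the second sum runs over all colors. Also, since $D,g\ge10/\epsilon$,
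\begin{equation}
\alpha^2N_Z/2\ge(2-0.3\epsilon-o(1))\,\Es D.
\label{eq:NZ}
\end{equation}
So far we have not used the value of $\Es$.

\emph{Step 4: The vector $\bm{Z}$ is nearly useless.}
Now use $\Es D=L$. Fix a value $y$ of $\bm{Y}$, and write $\E_v$ for expectation under $\bm{Z}\sim\mathcal{N}(v,I)$. For an agent $i$ in group $k$, let $\psi_i$ be the indicator that it decides for the positive mean. Define its advantage as
\[
A_i(y)=\big|\E_{\alpha\mathbf{1}}\psi_i-\E_{-\alpha\mathbf{1}}\psi_i\big|.
\]
By (b), we may replace $\alpha\mathbf{1}$ with $u_k+v_k$. Shifting a standard Gaussian by $u_k$ changes any probability by at most $\|u_k\|/2$. Therefore
\begin{equation}
A_i(y)\le\|u_k\|+\big|\E_{v_k}\psi_i-\E_{-v_k}\psi_i\big|.
\label{eq:adv}
\end{equation}
By (a), $\psi_i$ is a function of $M(y,\bm{Z})$. Replace $\psi_i$ with $1-\psi_i$ where needed to remove the absolute value in \eqref{eq:adv}, and average these functions within each group. Lemma~\ref{lem:bits} in Appendix~\ref{app:bits} then applies to the $n/g$ vectors $v_k$, with the fixed constant $\sigma=2C\sqrt L$. By \eqref{eq:B}, the last term of \eqref{eq:adv} has average $o(1)$ over the agents of the fixed color, uniformly in $y$.

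\emph{Step 5: Error probabilities.}
Let $P_+$ and $P_-$ be the laws of $\bm{Y}$ under the two hypotheses, and let $Q$ be the Gaussian tail function. The measure $\frac12\min(P_+,P_-)$ has total mass $Q(\alpha\sqrt{Kt-N_Z})$. Let $\bar A_i$ be the mean of $A_i(y)$ under its normalized version. Given $\bm{Y}=y$, the two conditional error probabilities of agent $i$ add up to at least $1-A_i(y)$. Hence
\begin{equation}
\widehat p_{i,t}\ge(1-\bar A_i)\,Q\big(\alpha\sqrt{Kt-N_Z}\big)\ge(1-\bar A_i)\,e^{\alpha^2N_Z/2}\,\pc .
\label{eq:perr}
\end{equation}
The last step holds because $\pc=Q(\alpha\sqrt{Kt})$ and $e^{x^2/2}Q(x)$ is decreasing.

Repeat the argument for every color. By \eqref{eq:uv} and Step~4, the average of $\bar A_i$ over all agents in groups is at most $2\sqrt{L\eta}+o(1)\le a^2$. By Markov's inequality, $\bar A_i\le a$ for a fraction at least $1-a-o(1)$ of all agents. For the other agents we use $\widehat p_{i,t}\ge\pc$. Then \eqref{eq:achoice}, \eqref{eq:NZ}, and \eqref{eq:perr} yield
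\[
\frac1{K\Es}\sum_{i=1}^K\ln\frac{\widehat p_{i,t}}{\pc}
\ge(1-a-o(1))\Big(2-0.3\epsilon-o(1)-\frac{|\ln(1-a)|}{L}\Big)D\ge(2-\epsilon)D.
\]
This holds at every $t\ge2D$. The claim follows because the limit superior is subadditive.
\end{IEEEproof}

In terms of error probabilities, the geometric mean of the optimal losses $\mathscr{L}_k$ is at most $e^{(1+\epsilon)L}$. The corresponding mean for any strategy in the theorem is at least $e^{(2-\epsilon)L}$. The constant $L$ is arbitrary. In particular, the theorem covers any prescribed value of $\Es$: fix $D$, and take $L=\Es D$.

\subsection{Achievability}
Let $s_{\min}=\min_{\theta\ne\theta_0}|s(\theta_0,\theta)|\le1/2$, and define
\begin{equation}
X=\frac{K|\Theta|}{s_{\min}}\Big(1+\frac1{\Es}\Big),\qquad b=|\Theta|^2\log_2X,\qquad \tau=5+\frac{32\,b}{R}.
\label{eq:tau}
\end{equation}

\begin{theorem}[\textbf{Two bits give twice the optimal delay}]
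\label{th:ach}
Let Assumption~\ref{as:reg} hold, let the network be strongly connected, and let $R\ge2$. For every agent $c$, there is a deterministic rate-$R$ strategy, in which each agent sends the same message to all its neighbors, such that
\begin{equation}
\widehat T_k\le T_c+d_{ck}+\tau\qquad\text{for all }k.
\label{eq:root}
\end{equation}
For a suitable $c$, this gives $\widehat T\le2T+\tau$. On an undirected network, a suitable $c$ gives $\widehat T_k\le3T_k+\tau+2$ for all agents simultaneously.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Quantization.}
Time is divided into frames of $P=\lceil16b/R\rceil$ rounds. For each unordered pair of hypotheses, fix an order and set
\[
\xi=\frac{\mathcal{E}}{K},\qquad A=\frac{\mathcal{E}+\ln(1+K/\mathcal{E})}{s_{\min}},\qquad N=\lceil AP/\xi\rceil .
\]
Agent $j$ keeps an approximation of its cumulative log likelihood ratio, starting from $\widehat{\bm{S}}_{j,0}=0$. For frame $f\ge1$, let $t_{j,f}=fP-h_{jc}$. Let $\bm{z}_{j,f}$ be an integer in $[-N,N]$ closest to $(\bm{S}_j(t_{j,f})-\widehat{\bm{S}}_{j,f-1})/\xi$, and put $\widehat{\bm{S}}_{j,f}=\widehat{\bm{S}}_{j,f-1}+\xi\bm{z}_{j,f}$. Then
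\[
\widehat{\bm{S}}_{j,f}\ge\min\big\{\bm{S}_j(t_{j,f})-\xi/2,\ \widehat{\bm{S}}_{j,f-1}+AP\big\},
\]
and induction gives
\begin{equation}
\widehat{\bm{S}}_{j,f}\ge\min_{u=0,1,\dots,f}\big\{\bm{S}_j(t_{j,f}-uP)+uAP\big\}-\xi/2.
\label{eq:track}
\end{equation}
The same bound holds for $-\widehat{\bm{S}}$ and $-\bm{S}$, which covers the opposite order of the pair.

\emph{Step 2: Communication.}
Represent each integer by its residue in a binary word of length $\lceil\log_2(2KN+1)\rceil$, and concatenate the words of all pairs. We have $X\ge4K$, $A/\xi\le X^2$, and $P\le16b\le X^5$. Hence $2KN+1\le X^9$, and the string has at most $5b$ bits. It therefore fits into $P$ chunks of $\lfloor R/2\rfloor\ge R/3$ bits. Each word is listed from its least significant bit.

Take one shortest-path tree directed toward $c$ and one directed away from $c$. At round $t_{j,f}+i$, for $0\le i<P$, agent $j$ sends chunk $i$ of the wordwise sum over its subtree in the first tree. It can do so because its children sent their chunk $i$ one round earlier, and carries only move toward later bits. Chunks scheduled before round $1$ are zero and need not be sent.

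The root sends chunk $i$ of the total at round $fP+i$. The other half of each message is used to forward these chunks along the second tree. Consequently, at round $t$, agent $k$ knows $\sum_j\widehat{\bm{S}}_{j,f}$ for $f=\lfloor(t-h_{ck})/P\rfloor-1$. The corresponding lags satisfy
\begin{equation}
d_j\triangleq t-t_{j,f}\le d_{jc}+d_{ck}+2P+1.
\label{eq:lags}
\end{equation}
The agent chooses $\theta_0$ if $\ln\frac{\pi(\theta_0)}{\pi(\theta)}+\sum_j\widehat{\bm{S}}_{j,f}>0$ for all $\theta\ne\theta_0$. If no hypothesis qualifies, it decides arbitrarily.

\emph{Step 3: Error probability.}
It suffices to treat each residue class of $t$ modulo $P$ separately, so the lags $d_j$ are fixed. By \eqref{eq:track}, the probability under $\theta_0$ that the comparison with $\theta$ fails is at most $\sum_u\PP_{\theta_0}[\bm{w}_u\le0]$. Here $u$ ranges over vectors of $K$ nonnegative integers, $|u|=\sum_ju_j$, and
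\[
\bm{w}_u=\ln\frac{\pi(\theta_0)}{\pi(\theta)}+\sum_j\bm{S}_j(t-d_j-u_jP)+AP|u|-\mathcal{E}/2 .
\]
Let $\varrho=(1+K/\mathcal{E})^{-1}$. The choice of $A$ gives $e^{P(\mathcal{E}_j-|s|A)}\le\varrho$. By \eqref{eq:exact},
\begin{equation}
\lim_{t\to\infty}\frac{\PP_{\theta_0}[\bm{w}_u\le0]}{\pc(\theta_0,\theta)}\le\exp\Big(\sum_jd_j\mathcal{E}_j+\mathcal{E}/2\Big)\varrho^{|u|}.
\label{eq:termu}
\end{equation}

To exchange the limit and the sum, write
\[
\PP_{\theta_0}[\bm{w}_u\le0]=\E_{\theta_0}\big[e^{s\bm{w}_u}\big]\;\widetilde{\E}\big[e^{|s|\bm{w}_u}\,\mathbb{I}_{\bm{w}_u\le0}\big],
\]
where $\widetilde{\E}$ refers to the exponentially tilted law. Uniformly in $u$, the first factor is $O(e^{-t\mathcal{E}}\varrho^{|u|})$, and the second is at most one. The terms with $P|u|>t/2$ thus have a negligible total. For the other terms and large $t$, the sum $\bm{w}_u$ contains at least $t/3$ independent copies of a nondegenerate variable. Every unit interval then has tilted probability $O(t^{-1/2})$~\cite[Ch.~III]{Petrov}, so the second factor is $O(t^{-1/2})$. Dominated convergence applies.

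Now $\sum_u\varrho^{|u|}=(1+\mathcal{E}/K)^K\le e^{\mathcal{E}}$. A union bound over the pairs of hypotheses, together with \eqref{eq:lags} and \eqref{eq:termu}, gives
\[
\limsup_{t\to\infty}\frac{\widehat p_{k,t}}{\pc}\le\mathscr{L}_c\,\exp\big(\Es(d_{ck}+2P+3)\big).
\]
Since $2P+3\le\tau$, this proves \eqref{eq:root}.

\emph{Step 4: Choice of the root.}
By \eqref{eq:jensen}, $\sum_cq_c\sum_kq_k(T_c+d_{ck})\le2T$. Hence some $c$ gives $\widehat T\le2T+\tau$. On an undirected network, take instead a root that minimizes $T_c$. Then
\[
d_{ck}\le\sum_jq_j(h_{cj}+h_{jk})\le T_c+T_k+2\le2T_k+2,
\]
and the last claim follows from \eqref{eq:root}.
\end{IEEEproof}

The two theorems determine the worst-case tradeoff. For the Gaussian problem, define
\begin{equation}
\Gamma(K,R)=\sup_{\text{network},\,\Delta}\ \ \inf_{\text{rate-}R\text{ strategy}}\ \frac{\widehat T}{T}.
\end{equation}
The supremum is over $\Delta\ge K^{-2}$ and over strongly connected networks with $K$ agents and $T\ge\ln^2K$. These two conditions serve only to make the overhead $\tau$ negligible.

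\begin{corollary}[\textbf{Worst-case rate/distortion curve}]
\label{cor:curve}
For every $\delta\in(0,1/2)$,
\begin{equation}
\lim_{K\to\infty}\ \max_{2\le R\le K^{3/4-\delta}}\big|\Gamma(K,R)-2\big|=0.
\end{equation}
If the supremum is restricted to undirected networks, the same holds for $2\le R\le K^{2/3-\delta}$.
\end{corollary}
\begin{IEEEproof}
Here $|\Theta|=2$, $s_{\min}=1/2$, and $\Es\ge1/(4K)$, so $\tau=O(\ln K)$. Theorem~\ref{th:ach} gives $\Gamma\le2+O(1/\ln K)$. Theorem~\ref{th:conv}, with $L=1$ and $D=2\lceil\ln^2K\rceil$, gives $\Gamma\ge(2-\epsilon)/(1+\epsilon)$ for every $\epsilon\in(0,1/2)$ and all large $K$.
\end{IEEEproof}

\section{Traditional Social Learning and Other Linear Strategies}
\label{sec:lin}
For the Gaussian problem, call a strategy \emph{linear of dimension $R$} if each link carries $R$ real numbers per round, each of them an affine function of the sender's observations and received messages. The coefficients are deterministic and may vary with time. The decisions are unrestricted.

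Geometric averaging of beliefs is linear of dimension one, since it averages log belief ratios. Variants that add linear memory or time-varying weights are linear as well. Real numbers are not covered by Definition~\ref{def:rate}, but the same limit applies to these strategies.

\begin{theorem}[\textbf{Linear strategies at any signal strength}]
\label{th:lin}
Consider the networks of Theorem~\ref{th:conv}, with $K$ sufficiently large and $R$ in the ranges stated there. For the Gaussian problem with any $\Delta>0$, every linear strategy of dimension $R$ has $\widehat T\ge(2-\epsilon)D$.
\end{theorem}
\begin{IEEEproof}
We reuse Steps~1--3 in the proof of Theorem~\ref{th:conv}, with $B$ now counting real numbers. Fix $t\ge2D$ and a color. Let $\mathcal{M}\subseteq\mathbb{R}^{N_Z}$ be the span of the coefficient vectors with which $\bm{Z}$ enters the entries of $\bm{M}$. Then $\dim\mathcal{M}\le B$. We write $\Pi$ for orthogonal projections.

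An agent $i$ in group $k$ knows a collection of affine functions of the $Kt$ observations. Let $\mathcal{V}$ be the span of their coefficient vectors, and let $\mathcal{V}_Z$ be its restriction to the coordinates of $\bm{Z}$. The error probability of the agent is at least $Q(\|\Pi_{\mathcal{V}}\alpha\mathbf{1}\|)$. As in \eqref{eq:perr}, it follows that
\[
2\ln\frac{\widehat p_{i,t}}{\pc}\ge\operatorname{dist}^2(\alpha\mathbf{1},\mathcal{V})\ge\alpha^2N_Z-\|\Pi_{\mathcal{V}_Z}\alpha\mathbf{1}\|^2 .
\]
Property (b) gives $\Pi_{\mathcal{V}_Z}\alpha\mathbf{1}=\Pi_{\mathcal{V}_Z}(u_k+v_k)$, and property (a) gives $\mathcal{V}_Z\subseteq\mathcal{M}$. Hence
\[
\|\Pi_{\mathcal{V}_Z}\alpha\mathbf{1}\|^2\le2\|u_k\|^2+2\|\Pi_{\mathcal{M}}v_k\|^2 .
\]
For each color, $\sum_k\|\Pi_{\mathcal{M}}v_k\|^2\le B\|[v_k]_k\|^2$. We average over the agents and use \eqref{eq:B}--\eqref{eq:NZ}. This gives $\widehat T\ge(2-0.3\epsilon-4\eta-o(1))D$, where the $o(1)$ does not depend on $\Delta$.
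\end{IEEEproof}

\section{Illustrative Examples}
\label{sec:ex}
Both examples use the Gaussian problem.

\subsection{Sparse Networks with Small Diameter}
Consider traditional social learning with a primitive doubly stochastic combination matrix $[a_{jk}]$. Its exact loss is computed in~\cite{Scala} and recalled in~\cite[Sec.~IV]{source}. Keeping only the first term of that series gives
\[
\widehat T_k\ge\frac1K\sum_j(Ka_{jk}-1)^2\ge\frac{K}{|\mathcal{N}_k|}-1,
\]
where $\mathcal{N}_k$ is the neighborhood of agent $k$, including $k$ itself. On a bounded-degree network with diameter $O(\ln K)$, this delay grows at least linearly in $K$, although the messages have infinite precision. For $\Delta\ge K^{-2}$, the two-bit strategy has $\widehat T_k=O(\ln K)$ by \eqref{eq:root}. It does require the two trees to be set up in advance.

\subsection{Ring Topology}
The factor two is not forced on every network. On a directed ring, let agent $k$ send the single number
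\[
\bm{y}_{k,t}=\bm{y}_{k-1,t-1}+\bm{S}_k(t)-\bm{S}_k(t-K),\qquad \bm{y}_{k,0}=0 .
\]
By induction, $\bm{y}_{k,t}=\sum_j\bm{S}_j(t-h_{jk})$. Agent $k$ receives $\bm{y}_{k-1,t}$ and replaces its own outdated term with $\bm{S}_k(t)$. It thereby obtains the optimal statistic $\sum_j\bm{S}_j(t-d_{jk})$. On the ring, the only duplicated data are the agent's own, so it can subtract them. In the networks of Theorem~\ref{th:conv}, each terminal needs a different correction, and the connectors cannot carry them all.

\section{Conclusion and Future Work}
The limit of~\cite{source} measures the cost of distance. We have measured the additional cost of limited bandwidth. For every rate from two bits to $K^{3/4-\delta}$ bits, the average learning delay is at most doubled, up to a logarithmic overhead. For weak Gaussian signals, and for linear strategies at any signal strength, some networks force this doubling.

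Three questions remain open. First, we do not know $\Gamma(K,R)$ for rates between $K^{3/4}$ and $K$. The exponent $3/4$ comes from the condition $\kappa<4$ in Theorem~\ref{th:cover}, and a version of that theorem for all $\kappa$ would extend our converse to $K^{1-\delta}$. Second, we do not know whether nonlinear strategies can beat the factor two on all networks when the signal strength of each agent stays fixed as $K$ grows. Third, for guarantees that hold for every agent of an undirected network, our results place the best constant between two and three.

\appendices

\section{Covers with a Small Spectral Certificate}
\label{app:cover}
We first show that a polynomial that vanishes on a rare lower tail of a Poisson law must have high degree in order to correlate with a constant.

\begin{lemma}[\textbf{Polynomials vanishing on a Poisson tail}]
\label{lem:poisson}
For every $\kappa\in(1,4)$ and $\eta>0$, there are positive integers $\mu,w,d$ with $d\ge\kappa w$ such that the following holds. Let $\bm{a}$ be Poisson with mean $\mu$, and let $\mathcal{I}$ be the space of real polynomials of degree less than $d$ that vanish at $0,1,\dots,w-1$. Then
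\begin{equation}
\PP[\bm{a}<w]<\eta,\qquad \max_{f\in\mathcal{I}\setminus\{0\}}\frac{(\E f(\bm{a}))^2}{\E f(\bm{a})^2}<\eta .
\label{eq:poisson}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $J(x)=0$ for $0\le x\le\kappa$, and $J(x)=x-\kappa-\kappa\ln(x/\kappa)$ for $x>\kappa$. This function is convex with $J(0)=0$, so $J(x)/x$ is nondecreasing. Since $|e^{i\vartheta}-1|^2$ reaches the value $4>\kappa$,
\[
c\triangleq\frac1{2\pi}\int_0^{2\pi}\frac{J(|e^{i\vartheta}-1|^2)}{|e^{i\vartheta}-1|^2}\,d\vartheta\in(0,1).
\]
Take $w=\lceil(1-c/2)\mu\rceil$ and $d=\lfloor\kappa\mu\rfloor$. For large $\mu$, we have $d\ge\kappa w$ and $\PP[\bm{a}<w]<\eta$.

Let $f\in\mathcal{I}$ satisfy $\E f(\bm{a})^2=1$, and define, for complex $\zeta$,
\[
F(\zeta)=e^{-\mu(\zeta-1)}\,\E\big[f(\bm{a})\zeta^{\bm{a}}\big].
\]
This transform sends the falling factorial of order $l$ to $(\mu\zeta)^l$. Thus $F$ is a nonzero polynomial of degree less than $d$. It is divisible by $\zeta^w$, and $F(1)=\E f(\bm{a})$.

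Write $x=|\zeta-1|^2$. The Cauchy--Schwarz inequality gives $|F(\zeta)|^2\le e^{\mu x}$. For $x\ge\kappa$, the maximum principle applied to $F(\zeta)/(\zeta-1)^d$ outside the circle $x=\kappa$ improves this bound to $e^{\mu\kappa}(x/\kappa)^{\kappa\mu}$. In both cases,
\begin{equation}
\ln|F(\zeta)|^2\le\mu\big(x-J(x)\big).
\label{eq:Fbound}
\end{equation}

The function $\ln|F(\zeta)/\zeta^w|^2$ is subharmonic. For $r>1$, its value at $\zeta=1$ is therefore at most its average over the circle $|\zeta|=r$ against the Poisson kernel, which equals $(r^2-1)/x$. At $\zeta=re^{i\vartheta}$ we have $x\ge|e^{i\vartheta}-1|^2$. Using \eqref{eq:Fbound} and the monotonicity of $J(x)/x$, we obtain
\[
\frac1\mu\ln|F(1)|^2\le(1-c)(r^2-1)-(1-c/2)\ln r^2 .
\]
For a fixed $r$ close enough to $1$, the right-hand side is a negative constant that depends only on $\kappa$. Taking $\mu$ large completes the proof.
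\end{IEEEproof}

\begin{theorem}[\textbf{Nearly complete covers}]
\label{th:cover}
For every $\kappa\in(1,4)$ and $\eta>0$, there is a constant $C$ such that the following holds for all large $n$. There are at most $Cn^{1/\kappa}$ nonempty subsets of $\{1,\dots,n\}$, with each element in at most $Cn^{1/(2\kappa)}$ of them, that leave at most $\eta n^2$ ordered pairs uncovered. Moreover, some real matrix $V$ satisfies \eqref{eq:V}.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:poisson} with $\eta_0=\eta/11$. The constants in the $O(\cdot)$ terms below depend only on $\kappa$ and $\eta$. Put $H=\lceil n^{1/(2d)}\rceil$ and $N=\mu H$.

\emph{Step 1: A dual function.}
Let $\bm{a}$ now be binomial with parameters $N$ and $1/H$. As $n\to\infty$, its point probabilities and moments converge to those of the Poisson law. The Poisson Gram matrix of the polynomials of degree less than $d$ is positive definite. Hence \eqref{eq:poisson}, with $\eta_0$, also holds for the binomial law when $n$ is large.

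Let $U$ be the orthogonal projection of the constant $1$ onto $\mathcal{I}$ under this law. Since $\E U^2=\E U$, inequality \eqref{eq:poisson} gives $\E U^2<\eta_0$. Let $e_0,\dots,e_{w-1}$ be the Lagrange polynomials for the nodes $0,\dots,w-1$, and let $c_l=\E[(1-U)e_l]$. If $\deg f<d$, then $f-\sum_lf(l)e_l\in\mathcal{I}$, and so $\E[(1-U)f]=\sum_lc_lf(l)$. Define
\[
\phi(a)=1-U(a)-\sum_{l<w}\frac{c_l\,\mathbb{I}_{a=l}}{\PP[\bm{a}=l]} .
\]
Then $\phi$ is orthogonal to every polynomial of degree less than $d$, and $\phi(a)=1-U(a)$ for $a\ge w$. By the convergence noted above, the coefficients of $U$ and the ratios $c_l/\PP[\bm{a}=l]$ stay bounded. Therefore $\E\phi^4=O(1)$.

\emph{Step 2: Its spectrum.}
For words $x,y\in\mathbb{Z}_H^N$, let $a(x,y)$ be the number of positions where they agree. For independent uniform words, it has the law of $\bm{a}$. Under the uniform measure, the kernel $\phi(a(x,y))$ is symmetric and translation invariant. Its eigenvalues are
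\[
\nu_\chi=\E\big[\phi(a(\bm{x},0))\,\chi(\bm{x})\big],
\]
where $\chi$ ranges over the characters of $\mathbb{Z}_H^N$.

Suppose that $\chi$ is nontrivial in exactly $l$ positions. Given the zero set of $\bm{x}$, the mean of $\chi(\bm{x})$ is a product of $l$ factors. A factor equals $1$ if its position is in the zero set, and $-1/(H-1)$ otherwise. Averaging over zero sets of size $a$ gives a polynomial in $a$ of degree at most $l$, which depends on $\chi$ only through $l$.

It follows that $\nu_\chi=0$ for $l<d$. For $l\ge d$, the same eigenvalue is shared by $\binom Nl(H-1)^l$ characters. This count is log-concave in $l$, so its minimum over $d\le l\le N$ occurs at an endpoint. That minimum is at least a constant times $H^{2d}\ge n$. Parseval's identity gives $\sum_\chi\nu_\chi^2=\E\phi^2=O(1)$. Hence $\max_\chi\nu_\chi^2=O(1/n)$, and
\begin{equation}
\sum_\chi\nu_\chi^4=O(1/n).
\label{eq:fourth}
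\end{equation}

\emph{Step 3: The subsets.}
Give the elements $1,\dots,n$ independent uniform labels $\bm{x}_1,\dots,\bm{x}_n\in\mathbb{Z}_H^N$. For each choice of $w$ positions and of symbols in those positions, form the subset of elements whose labels match, and discard it if it is empty. There are at most $\binom NwH^w=O(H^{2w})=O(n^{1/\kappa})$ subsets. Each element lies in $\binom Nw=O(n^{1/(2\kappa)})$ of them. A pair $(j,k)$ is covered exactly when $a(\bm{x}_j,\bm{x}_k)\ge w$. The expected number of uncovered pairs is thus at most $\eta_0n^2$.

Let $\bm{\Phi}$ be the symmetric matrix with zero diagonal and off-diagonal entries $\phi(a(\bm{x}_j,\bm{x}_k))$. Then
\begin{align*}
\E\sum_{(j,k)\text{ covered}}(1-\bm{\Phi}_{jk})^2&\le n^2\,\E U^2+n\le\eta_0n^2+n,\\
\E\operatorname{tr}\bm{\Phi}^4&\le n^4\sum_\chi\nu_\chi^4+2n^3\,\E\phi^4=O(n^3).
\end{align*}
In the second line, each closed walk through four distinct indices has mean $\sum_\chi\nu_\chi^4$. At most $2n^3$ other walks have a nonzero weight, and H\"older's inequality bounds the mean of each by $\E\phi^4$. The final estimate uses \eqref{eq:fourth}.

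By Markov's inequality, there are labels for which all three nonnegative quantities are at most four times these bounds. Fix such labels, and let $\Phi$ be the resulting matrix.

\emph{Step 4: The certificate.}
Obtain $V$ from $\Phi$ by setting to zero all eigenvalues whose magnitude exceeds $C\sqrt n$. Then $\|V\|\le C\sqrt n$. If $C$ is large enough, the Frobenius norm satisfies
\[
\|\Phi-V\|_F^2\le\frac{\operatorname{tr}\Phi^4}{C^2n}\le\eta_0n^2 .
\]
Consequently, for large $n$,
\[
\sum_{(j,k)\text{ covered}}(1-V_{jk})^2\le8(\eta_0n^2+n)+2\eta_0n^2\le\eta n^2 .
\]
This proves \eqref{eq:V}.
\end{IEEEproof}

\section{Short Messages and Many Gaussian Tests}
\label{app:bits}

\begin{lemma}[\textbf{One message cannot serve many tests}]
\label{lem:bits}
Let $v_1,\dots,v_n$ be the columns of a matrix with spectral norm at most $\sigma$. Let $M$ be a measurable function that takes at most $2^B$ values, and let $\psi_1,\dots,\psi_n$ take values in $[0,1]$. Write $\E_v$ for expectation under $\bm{Z}\sim\mathcal{N}(v,I)$. For every $r>\sigma^2$,
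\begin{equation}
\frac1n\sum_{k=1}^n\Big(\E_{v_k}\psi_k(M(\bm{Z}))-\E_{-v_k}\psi_k(M(\bm{Z}))\Big)
\le\frac{2\sigma^2}{(r-\sigma^2)^2}+2\sigma e^r\sqrt{\frac{2B}{n}} .
\label{eq:bits}
\end{equation}
In particular, the left-hand side is at most $o(1)$ when $\sigma$ is fixed and $B=o(n)$.
\end{lemma}
\begin{IEEEproof}
The $k$th difference equals $\E_0[\psi_k(M(\bm{Z}))\,f_k(\langle v_k,\bm{Z}\rangle)]$, where $f_k(x)=2e^{-\|v_k\|^2/2}\sinh x$. Let $\tilde f_k$ be $f_k$ with its argument clipped to $[-r,r]$. This function is odd and $2e^r$-Lipschitz. Since $\|v_k\|\le\sigma$, a change of measure and Chebyshev's inequality give
\[
\E_0\big|(f_k-\tilde f_k)(\langle v_k,\bm{Z}\rangle)\big|\le2\,\PP_{v_k}\big[\langle v_k,\bm{Z}\rangle>r\big]\le\frac{2\sigma^2}{(r-\sigma^2)^2}.
\]
For each possible message $l$, define
\[
F_l(z)=\frac1n\sum_k\psi_k(l)\,\tilde f_k(\langle v_k,z\rangle).
\]
This function has mean zero under $\mathcal{N}(0,I)$. By the bound on the spectral norm, it is Lipschitz with constant $\lambda=2\sigma e^r/\sqrt n$. Gaussian concentration~\cite[Thm.~5.5]{BLM} gives $\E_0e^{yF_l(\bm{Z})}\le e^{y^2\lambda^2/2}$ for all real $y$. The maximal inequality for such variables~\cite[Sec.~2.5]{BLM} then yields
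\[
\E_0F_{M(\bm{Z})}(\bm{Z})\le\E_0\max_lF_l(\bm{Z})\le\lambda\sqrt{2B\ln2}.
\]
Adding the two bounds proves \eqref{eq:bits}. For the last claim, let $B/n\to0$ first and $r\to\infty$ afterward.
\end{IEEEproof}

\end{document}
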